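# A Universal Law for the Value of Data to Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free data valuation tries to predict what a sample is worth to a deep network without fitting the network to any coalition of samples. We solve this problem to leading order for infinitely wide ReLU networks trained to zero loss on noisy data from a manifold of any fixed dimension $d\ge2$. Among $m$ samples, the Shapley value of a sample $z$ is $(\psi(z)\log m+O(1))/m$ for an explicit function $\psi$. The law allows both covariate shift and concept shift. It does not depend on the depth or the initialization: the learner enters only through one constant determined by $d$. It yields an estimator of all Shapley values that uses only local averages of the data and has vanishing relative error. We also show that leave-one-out and Banzhaf values obey no such law, although they too become independent of the depth.

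## 1. Introduction

The value of training data is usually defined through the performance of models trained on its subsets (Ghorbani & Zou, 2019). For deep networks this is too expensive to compute. Wu et al. (2022) therefore proposed DAVINZ, which scores a dataset by a generalization bound built from the *neural tangent kernel* (NTK) at initialization and a domain discrepancy. They asked that a valuation respond to the consumer's preference and to data quantity, and that it be stable under noise and under a change of model.

Differences of upper bounds need not approximate differences of risks, so two questions remain. What are the true values? Do they belong to the data or to the network? The second question is prompted by an experiment of Wu et al. (2022, Table 3), in which changing the depth moved the NTK matrix by up to about 100% and the scores by less than 10%.

We answer both questions for wide networks trained to interpolation. Let $p,q$ be the source and target input densities. Let $\mu,\sigma^2$ be the conditional mean and variance of a source label, and $\mu_T$ the conditional mean of a target label. Define

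$$
\psi(x,y)=\frac{q(x)}{p(x)}\Big[\,2\big(\mu_T(x)-\mu(x)\big)\big(y-\mu(x)\big)+c_d\Big(\sigma^2(x)-\big(y-\mu(x)\big)^2\Big)\Big],\tag{1}
$$

where $c_d>0$ depends only on the intrinsic dimension. We prove that the Shapley value $\phi_i$ of the $i$-th of $m$ samples satisfies

$$
\mathbb E\,\big|m\phi_i-\psi(x_i,y_i)\log m\big|=O(1)
$$

at every depth (Sec. 4.1). We then examine which other valuation functions obey this law (Sec. 4.2) and turn it into a training-free algorithm (Sec. 4.3). Sec. 5 revisits the properties requested by Wu et al., now for the true values.

## 2. Related Work

**Valuation with tangent kernels.** Wang et al. (2024) replace retraining by NTK regression on sampled coalitions, and Shin et al. (2026) study low-rank structure in kernel-based Shapley values. These works concern how to evaluate the game. We derive its Shapley value analytically.

**Formulas for data values.** Jia et al. (2019) compute exact values for nearest-neighbor rules. Kwon et al. (2021) give formulas for distributional values in linear regression and other classical problems. Kwon & Zou (2022) analyze marginal contributions as U-statistics, a viewpoint we use. Covert et al. (2024) fit power laws in the coalition size to expected marginal contributions. Closest to our question, Tamine et al. (2026) analyze the Shapley value as the number of players grows, working with Hilbert-space embeddings of the datasets.

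For a smooth functional of the empirical distribution, Taylor expansion gives marginal contributions of order $1/k$, and hence a harmonic sum. That argument does not apply to an interpolating network. Reweighting a sample leaves the network unchanged, while deleting the sample changes nearby predictions by a constant. To our knowledge, (1) is the first asymptotically exact formula for the Shapley values of such networks.

**Kernel interpolation.** On the sphere, ReLU NTKs of different depths have essentially the same function space as the Laplace kernel (Bietti & Bach, 2021; Chen & Xu, 2021). Equivalence of norms does not give equality of values. In fixed dimension, such interpolants are inconsistent (Rakhlin & Zhai, 2019; Buchholz, 2022), and Mallinar et al. (2022) predicted a finite limiting risk from a spectral heuristic. A limiting risk does not determine the effect of one sample, which is smaller by a factor of the sample size.

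Our proof borrows several ideas:

- Prediction from dense data is governed by high frequencies (Stein, 1999).
- Interpolants can be bounded with bump functions (Rakhlin & Zhai, 2019) and zeros inequalities (Narcowich et al., 2005).
- Averaging over characters localizes an operator (Rabinovich et al., 2004).
- Random samples can be coupled locally to Poisson processes (Penrose & Yukich, 2003).

## 3. Backgrounds and Notations

### 3.1. Data Valuation

Let $S=\{z_i=(x_i,y_i)\}_{i=1}^m$ be drawn i.i.d. from a source domain $\mathcal D_S$. Performance is measured on a target domain $\mathcal D_T$.

**Assumption 1.** *Inputs lie on a compact smooth submanifold $\mathcal M\subset\mathbb R^{n_0}$ of dimension $d\ge2$, without boundary and not necessarily connected. Labels are bounded and $p>0$. For some $\alpha\in(0,1]$, the functions $p,q,\mu_T$ are $\alpha$-Hölder, and the source law of $y$ given $x$ is $\alpha$-Hölder in $x$ for the 1-Wasserstein distance.*

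Densities and integrals refer to the volume measure of $\mathcal M$. For binary labels, the last condition says that $\mu$ is Hölder.

Let $f_S$ be the predictor trained on $S$. The scoring function is

$$\nu(S)=-\int(f_S-\mu_T)^2\,q,$$

which is the negative target mean squared error up to an additive constant. Let $\bar\Delta_{i,k}$ be the average of $\nu(S'\cup\{z_i\})-\nu(S')$ over all $S'\subseteq S\setminus\{z_i\}$ of size $k-1$. Given weights $w_k\ge0$ that sum to one, the value of $z_i$ is

$$\phi_i^w=\sum_{k=1}^m w_k\bar\Delta_{i,k}.$$

The Shapley value $\phi_i$ has $w_k=1/m$. The Banzhaf value has $w_k=2^{1-m}\binom{m-1}{k-1}$. Leave-one-out (LOO) has $w_m=1$.

### 3.2. Neural Tangent Kernel

Consider a fully connected ReLU network with $L\ge2$ layers, parametrized as in Wu et al. (2022). For unit inputs at angle $\theta_1$, its infinite-width NTK is a constant multiple of $\Theta_L$, where $\Theta_1=\cos\theta_1$ and

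$$
\cos\theta_{l+1}=\frac{\sin\theta_l+(\pi-\theta_l)\cos\theta_l}{\pi},\qquad 
\Theta_{l+1}=\Big(1-\frac{\theta_l}{\pi}\Big)\Theta_l+\cos\theta_{l+1}.\tag{2}
$$

At infinite width, training to convergence under squared loss on inputs $X$ and labels $\mathbf y$ gives (Jacot et al., 2018; Lee et al., 2019)

$$
f_S=f_0+\Theta(\cdot,X)\,\Theta(X,X)^{-1}\big(\mathbf y-f_0(X)\big).\tag{3}
$$

We take (3) as the definition of the trained network, with $f_\emptyset=f_0$. The initial function $f_0$ is any fixed Hölder function. This covers $f_0=0$ and almost every Gaussian initialization. We need only the following property of the kernel.

**Definition 1** (Admissible Kernel)**.** *A kernel $\Theta(x,x')=\vartheta(|x-x'|)$ is admissible on $\mathcal M$ if $\vartheta$ is real-analytic on $[0,\operatorname{diam}\mathcal M]$, $\vartheta'(0)<0$, and its integral operator on $L^2(\mathcal M)$ is positive and injective.*

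**Lemma 1.** *The Laplace kernel $e^{-|x-x'|}$ is admissible. If $\mathcal M$ lies in the unit sphere and contains no antipodal pair, then $\Theta_L$ is admissible for every $L\ge2$.*

See Appendix A.1 for the proof. The condition on $\mathcal M$ holds, for example, for normalized inputs with nonnegative coordinates.

## 4. The Value of Data to a Wide Network

### 4.1. A Domain-Aware Law for the Shapley Value

Place $k$ independent random signs at independent uniform points of the sphere $\mathbb S^d$ and interpolate them with the Laplace kernel. Let $V_k$ be the expected square of this interpolant at a fresh uniform point.

**Theorem 1** (Universal Law)**.** *The limit $c_d=\lim_kV_k$ exists and lies in $(0,\infty)$. Under Assumption 1, for every admissible kernel there are $C,c>0$ such that, for all $1\le k\le m$,*

$$
\mathbb E\,\big|k\bar\Delta_{i,k}-\psi(z_i)\big|\le C\big(k^{-c}+(k/m)^c\big).\tag{4}
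$$

*Consequently, for all $m$,*

$$
\mathbb E\sum_{i=1}^m\Big|\phi_i-\frac{\log m}{m}\,\psi(z_i)\Big|\le C.\tag{5}
$$

Appendix A.3 contains the proof. The theorem concerns the values in the realized dataset, and the absolute value is inside the expectation. Since $\mathbb E\sum_i|\phi_i|=\mathbb E|\psi|\log m+O(1)$, the relative error is $O(1/\log m)$ whenever $\mathbb E|\psi|>0$.

The first term of (1) rewards a label for pulling the source mean toward the target mean. The second rewards it for being less noisy than the nearby labels whose influence it displaces. Both have conditional mean zero given $x$, as is needed for the values to have a bounded sum.

### 4.2. Choice of Valuation Function

For general weights, let $\lambda_m=\sum_kw_k/k$.

**Theorem 2.** *In the setting of Theorem 1:*

*(a) For all weights,*
$$\mathbb E\,\big|\phi_i^w/\lambda_m-\psi(z_i)\big|\le C\Big(\lambda_m^{-1}\sum_kw_kk^{-1-c}+(m\lambda_m)^{-c}\Big).$$

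*(b) Suppose that $m\lambda_m$ is bounded, that $q>0$, and that the conditional label density is uniformly bounded below on some fixed interval. Then $\mathbb E|m\phi^w_i|$ is bounded, and*
$$\liminf_{m\to\infty}\ \inf_F\ \mathbb E\,|m\phi_i^w-F(z_i)|>0,$$
*where $F$ ranges over all measurable functions.*

The proof is given in Appendix A.4. LOO and Banzhaf values have $m\lambda_m\le2$. A nonvanishing part of these values therefore depends on which other samples happened to be drawn. The Shapley value has $m\lambda_m\sim\log m$, which is enough to average this dependence away. Uniform weights on the sizes between $m^{1/3}$ and $m^{2/3}$ give the same law with polynomially small relative error.

### 4.3. Training-free Data Valuation Algorithm

Every ingredient of (1) other than $c_d$ is a local statistic of the data. The constant $c_d$ can be computed once for each dimension.

> **Algorithm 1.**
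> **Input:** dataset $S$, validation set $T$ of size $m_T$, radius $\eta$, constant $c_d$.
> For each $i$:
> 1. Find the samples $\mathcal N_i\subseteq S$ and $\mathcal T_i\subseteq T$ whose inputs are within distance $\eta$ of $x_i$.
> 2. Compute the mean $\bar y_i$ and variance $\bar v_i$ of the labels in $\mathcal N_i$.
> 3. Return
> $$\widehat\phi_i=\frac{\log m}{m_T|\mathcal N_i|}\sum_{(x',y')\in\mathcal T_i}\Big[2(y'-\bar y_i)(y_i-\bar y_i)+c_d\big(\bar v_i-(y_i-\bar y_i)^2\big)\Big].$$

**Theorem 3.** *In the setting of Theorem 1, let $T$ be an independent i.i.d. sample from $\mathcal D_T$. Suppose $m_*=\min(m,m_T)\ge m^a$ for a fixed $a>0$, and take $\eta=(\log^2m/m_*)^{1/d}$. Then $\mathbb E\sum_i|\widehat\phi_i-\phi_i|=O(1)$.*

Appendix A.5 gives the proof. The algorithm thus matches the accuracy of (5), and a single run serves every depth. When $m_T\asymp m$, each value uses $O(\log^2m)$ neighbors on average. No gradient, kernel matrix or coalition is evaluated.

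## 5. Properties of the True Values

### 5.1. Awareness of Data Preference and Quantity

In (5), preference and quantity combine into the factor $q(x)/(mp(x))$, the ratio of target demand to training supply at $x$.

The proof also values whole datasets. Suppose there are $K$ contributors whose source domains each satisfy Assumption 1. Each of the $m$ samples independently comes from contributor $a$ with a fixed probability $\pi_a>0$. For a nonempty coalition $\mathcal C$, let $S_{\mathcal C}$ be its pooled data, and let $\mu_{\mathcal C},\sigma^2_{\mathcal C}$ be the conditional label mean and variance of its mixture distribution.

**Proposition 1** (Value of Datasets)**.** *For every admissible kernel and every nonempty $\mathcal C$,*
$$\mathbb E\,\Big|\nu(S_{\mathcal C})+\int\big[(\mu_{\mathcal C}-\mu_T)^2+c_d\,\sigma_{\mathcal C}^2\big]q\Big|\le Cm^{-c}.$$

This is proved in Appendix A.6. The contributors' Shapley, Banzhaf and LOO values therefore converge at a polynomial rate to those of an explicit game.

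The true score saturates as data accumulate, whereas the complexity term of DAVINZ does not. With $\widehat{\mathbf y}=\mathbf y-f_0(X)$, Appendix A.6 also shows that $\mathbb E[\widehat{\mathbf y}^\top\Theta(X,X)^{-1}\widehat{\mathbf y}/m]\asymp m^{1/d}$ whenever $\sigma^2\not\equiv0$. This does not contradict Proposition 1 of Wu et al. (2022), where the dimension grows with $m$.

### 5.2. Response to Noise

For labels in $\{0,1\}$, (1) becomes

$$\psi=\frac qp\,(y-\mu)\big[2(\mu_T-\mu)+c_d(2\mu-1)\big].$$

Suppose that the two classes occupy different components of $\mathcal M$, that $q>0$, and that target labels are clean. Let each source label be flipped with probability $\epsilon\in(0,1/2)$. Then $\psi$ is positive on correct labels, negative on flipped labels, and bounded away from zero. By (5) and Markov's inequality, the sign of the Shapley value identifies the flipped labels, with an expected error fraction of $O(1/\log m)$.

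### 5.3. Robustness to Model

The next statement needs no randomness. Let $r_j=\min\{1,\min_{l\ne j}|x_j-x_l|\}$. Call the inputs *$h$-dense* if every point of $\mathcal M$ is within distance $h$ of one of them.

**Proposition 2** (Robustness to Depth)**.** *Fix two admissible kernels and bounded $q,\mu_T$, and let $f_0=0$. There are $C,h_0>0$ such that, for every dataset with labels in $[-1,1]$ and distinct $h$-dense inputs, $h\le h_0$, the two scores and the two vectors of LOO values satisfy*
$$|\nu(S)-\nu'(S)|+\sum_i\big|\phi_i^{\rm LOO}-\phi_i'^{\,\rm LOO}\big|\le Ch\Big(1+h^{d+1}\sum_jr_j^{-1}\Big).$$

Appendix A.7 has the proof. The bound is $O(h)$ for evenly spread inputs. Unlike Proposition 3 of Wu et al. (2022), it needs neither similar NTK matrices nor a large minimum eigenvalue.

For random data it gives $\mathbb E|\bar\Delta_{i,k}-\bar\Delta'_{i,k}|\le Ck^{-1-1/d}\log^{d+2}(2k)$. LOO and Banzhaf values at two depths therefore differ by $o(1/m)$, even when neither concentrates.

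## 6. Conclusion & Discussion

To leading order, the Shapley value of a noisy sample to a wide interpolating ReLU network is determined by the data, and it can be computed without the network.

The result has limits. It concerns the kernel regime and the population squared error. The intrinsic dimension is fixed, and the constants may be large when it is high. The $O(1)$ remainder contains the contribution of small coalitions and may depend on the architecture. For noiseless labels $\psi$ vanishes, so (5) then says only that the values are $O(1/m)$. We report no experiments. Whether a comparable law survives feature learning remains open.

## A. Proofs

The constants $C,c>0$ may change from line to line. They may depend on the manifold, the kernels, the two domains and $f_0$, but not on the sample or its size. Subtracting $f_0$ from the labels and from $\mu_T$ preserves $\nu$, $\psi$ and Assumption 1, possibly with a smaller $\alpha$. We therefore take $f_0=0$.

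Throughout, $s=(d+1)/2$. We fix a smooth $\varphi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$.

### A.1. Proof of Lemma 1 and Structure of the Kernel

*Proof of Lemma 1.* The Laplace kernel has a strictly positive Fourier transform on $\mathbb R^{n_0}$, which gives positivity and injectivity. Its other two properties are immediate.

In (2), $1-\cos\theta_{l+1}$ is an entire function of $\theta_l$ of the form $\frac12\theta_l^2(1+O(\theta_l))$, and it lies in $(0,1)$ for $\theta_l\in(0,\pi)$. Hence $\theta_{l+1}$ is an analytic function of $\theta_l\in[0,\pi)$, with derivative $1$ at $0$. By induction, $\Theta_L$ is analytic in $\theta_1$, with derivative $-L(L-1)/(2\pi)$ at $0$. Finally, $\theta_1=2\arcsin(|x-x'|/2)$ and $\operatorname{diam}\mathcal M<2$.

As functions of $t=\cos\theta_l$,

$$1-\frac{\theta_l}{\pi}=\frac12+\frac{\arcsin t}{\pi},\qquad \cos\theta_{l+1}=\frac1\pi+\frac t2+\frac1\pi\int_0^t\arcsin u\,du.$$

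Both have nonnegative Taylor coefficients. The second has a positive linear coefficient and positive even coefficients. So $\Theta_L$ is a power series in $x^\top x'$ with nonnegative summable coefficients, of which all the even ones are positive. Its operator is therefore positive, and any function in the null space is orthogonal to all even polynomials. These separate the points of $\mathcal M$, so the null space is trivial by the Stone–Weierstrass theorem. ∎

Let $\mathcal H$ be the reproducing kernel Hilbert space of an admissible kernel, and let $\mathcal L\ge0$ be the Laplace–Beltrami operator. For $0<h\le\rho\le1$, define

$$\|u\|_{(t)}=\|(h^{-2}+\mathcal L)^{t/2}u\|_2,\qquad [\chi]_\rho=\max_{0\le j\le d+1}\rho^j\|\chi\|_{C^j}.$$

For $0\le t\le s$, uniformly in $h$ and $\rho$,

$$
\|u\|_{(t)}\asymp\|u\|_{H^t}+h^{-t}\|u\|_2,\qquad \|u\|_{(t)}\le h^{s-t}\|u\|_{(s)},\qquad \|\chi u\|_{(t)}\le C[\chi]_\rho\|u\|_{(t)}.\tag{6}
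$$

The last bound follows from the Leibniz rule at integer orders and interpolation between them. It uses only $\lceil t\rceil$ derivatives of $\chi$.

**Lemma A.1.** *We have $\mathcal H=H^s(\mathcal M)$ with equivalent norms. After each kernel is multiplied by a suitable constant, which does not change (3), the following hold whenever $\|u\|_{(s)},\|v\|_{(s)}\le1$.*

*(a) For two admissible kernels, $|\langle u,v\rangle_{\mathcal H}-\langle u,v\rangle_{\mathcal H'}|\le Ch$.*

*(b) For smooth complex-valued $\chi$, $|\langle\chi u,v\rangle_{\mathcal H}-\langle u,\bar\chi v\rangle_{\mathcal H}|\le C[\chi]_\rho\,h/\rho$.*

*(c) Suppose $u,v$ are supported in a geodesic ball whose radius $\rho$ is below a fixed constant. In normal coordinates at its center, $|\langle u,v\rangle_{\mathcal H}-\langle u,v\rangle_{\dot H^s(\mathbb R^d)}|\le C\rho$.*

*Proof.* Near $0$, write $\vartheta(r)=\vartheta_0(r^2)+r\vartheta_1(r^2)$ with $\vartheta_0,\vartheta_1$ analytic. In local coordinates, $r^2=|x-x'|^2$ is smooth and equals the squared Riemannian length of the coordinate difference up to third-order terms. Thus $\Theta$ is smooth off the diagonal. Modulo a smooth function, it expands in terms homogeneous of degrees $1,2,\dots$ in the coordinate difference.

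Such a kernel defines a classical pseudodifferential operator $\mathcal K$ of order $-d-1$, whose principal symbol is the Fourier transform of the leading term (Hsiao & Wendland, 2008, Sec. 7.1). Since $\vartheta'(0)<0$, this symbol is a positive constant times $|\zeta|^{-2s}$. We normalize the constant to $1$.

The operator $\mathcal K$ is elliptic, self-adjoint and injective. Hence $\mathcal K^{-1}$ is pseudodifferential with principal symbol $|\zeta|^{2s}$, and $\langle u,v\rangle_{\mathcal H}=\langle\mathcal K^{-1}u,v\rangle$. Gårding's inequality and $\mathcal K^{-1}\ge\|\mathcal K\|^{-1}$ give the equivalence of norms.

(a) Project the coordinate vector fields of $\mathbb R^{n_0}$ onto $\mathcal M$, and let $P$ range over all ordered products of $\lfloor s\rfloor$ of the projected fields. Put $\Lambda=(1+\mathcal L)^{s-\lfloor s\rfloor}$. Then $\sum_PP^*\Lambda P$ also has principal symbol $|\zeta|^{2s}$. Its difference from $\mathcal K^{-1}$ has order $2s-1$, and so defines a bounded form on $H^{s-1/2}$. By (6),

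$$\langle u,v\rangle_{\mathcal H}=\sum_P\langle\Lambda Pu,Pv\rangle+O(h).\tag{7}$$

The sum does not depend on the kernel, which proves (a).

(b) Assume $[\chi]_\rho=1$. The Leibniz rule and (6) give

$$\|P(\chi u)-\chi Pu\|_{(s-\lfloor s\rfloor)}\le C\sum_{j=1}^{\lfloor s\rfloor}\rho^{-j}\|u\|_{(s-j)}\le Ch/\rho,$$

and likewise for $\bar\chi v$. By (7), it remains to bound $\langle[\Lambda,\chi]Pu,Pv\rangle$. For odd $d$, $\Lambda$ is the identity and this term vanishes.

For even $d$, $\Lambda$ is a pseudodifferential operator of order one. The Calderón–Coifman–Meyer commutator theorem states that $\|[\Lambda,\chi]\|_{L^2\to L^2}\le C\|\chi\|_{C^1}$ for such operators (Taylor, 1991, Sec. 3.6). Since $\|Pu\|_2,\|Pv\|_2\le Ch^{1/2}$, the term is $O(h/\rho)$.

(c) In normal coordinates $t$, the form is $\langle a(t,D)u,v\rangle_{L^2(\mathbb R^d)}$ for a symbol $a$ of order $2s$, with bounds uniform in the center. Write $a(t,\zeta)=a(0,\zeta)+\sum_jt_ja_j(t,\zeta)$, with each $a_j$ of order $2s$. Since $a(0,\zeta)=|\zeta|^{2s}+O((1+|\zeta|)^{2s-1})$, the first term contributes $\langle u,v\rangle_{\dot H^s}+O(h)$.

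On the ball, $t_j$ agrees with a function $\chi$ satisfying $[\chi]_\rho\le C\rho$. Each remaining term is therefore at most $C\|u\|_{H^s}\|t_jv\|_{H^s}\le C\rho$. ∎

### A.2. Deterministic Estimates

Fix distinct inputs $X=\{x_1,\dots,x_k\}$. Let $I\mathbf b=\sum_jb_j\ell_j$ be the interpolant of $\mathbf b\in\mathbb C^k$ of minimum $\mathcal H$-norm, so that $f_S=I\mathbf y$. It is $\mathcal H$-orthogonal to every function vanishing on $X$. Functions act on vectors through their values on $X$. With $r_j$ as in Sec. 5.3, put

$$\|\mathbf b\|_*^2=\sum_j|b_j|^2/r_j.$$

**Lemma A.2.** *(a) For every $X$, we have $\|I\mathbf b\|_{\mathcal H}\le C\|\mathbf b\|_*$ and $\|\ell_j\|_{\mathcal H}^2\asymp1/r_j$. Moreover, $\ell_j\ge1/2$ within distance $cr_j$ of $x_j$.*

*If $X$ is $h$-dense and $h$ is below a fixed constant $h_0$, then also:*

*(b) $\|v\|_{(s)}\le C\|v\|_{\mathcal H}$ for every $v$ vanishing on $X$, and $\|I\mathbf b\|_{(s)}\le C\|\mathbf b\|_*$.*

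*(c) $\|\chi I\mathbf b-I(\chi\mathbf b)\|_{(s)}\le C[\chi]_\rho(h/\rho)\|\mathbf b\|_*$.*

*Proof.* (a) The bumps $\beta_j=\varphi(3|\cdot-x_j|/r_j)$ have disjoint supports and satisfy $\|\beta_j\|_{H^s}^2\le Cr_j^{d-2s}=C/r_j$. In the double integral defining a fractional Sobolev norm, each pair of points meets at most two bumps. Hence $\beta=\sum_jb_j\beta_j$ satisfies $\|\beta\|_{\mathcal H}\le C\|\mathbf b\|_*$. It interpolates $\mathbf b$, so the same bound holds for $I\mathbf b$.

The other claims follow by applying the embedding $|u(x)-u(x')|\le C\|u\|_{\mathcal H}|x-x'|^{1/2}$ to $\ell_j$. When $r_j=1$, the lower bound on the norm follows instead from $\|u\|_\infty\le C\|u\|_{\mathcal H}$.

(b) Take a coordinate ball of radius $Mh$ and rescale it to the unit ball. Every point is then within $C/M$ of a zero of $v$. The same embedding gives $\|v\|_{L^2}\le CM^{-1/2}(\|v\|_{L^2}+|v|_{H^s})$ on this ball, where $|\cdot|_{H^s}$ is the top-order seminorm. Fix $M$ large enough to absorb the first term on the right. Scaling back and summing over a cover of bounded overlap gives $\|v\|_2\le Ch^s\|v\|_{\mathcal H}$.

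Now apply this to $v=I\mathbf b-\beta$. Since $r_j\le3h$, we also have $\|\beta\|_2^2\le C\sum_j|b_j|^2r_j^d\le Ch^{2s}\|\mathbf b\|_*^2$. This proves the second claim.

(c) The function $v=\chi I\mathbf b-I(\chi\mathbf b)$ vanishes on $X$, and so does $\bar\chi v$. By orthogonality,

$$\|v\|_{\mathcal H}^2=\langle\chi I\mathbf b,v\rangle_{\mathcal H}-\langle I\mathbf b,\bar\chi v\rangle_{\mathcal H}.$$

Apply Lemma A.1(b) and part (b). ∎

We next express the marginal contributions in these terms. Put $U_i=\ell_i/\|\ell_i\|_{\mathcal H}$ and

$$A_i(\mathbf b)=\langle I\mathbf b,U_i\rangle_{\mathcal H},\qquad B_i(\mathbf b,F)=\int U_i\,(F-I\mathbf b)\,q,\qquad D_i=\int U_i^2\,q.$$

Within the span of the functions $\Theta(x_j,\cdot)$, the unit vector $U_i$ is orthogonal to all those with $j\ne i$. Deleting $z_i$ therefore subtracts $A_i(\mathbf y)U_i$ from $f_S$. Expanding the square gives

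$$\Delta_i:=\nu(S)-\nu(S\setminus\{z_i\})=2A_i(\mathbf y)B_i(\mathbf y,\mu_T)+A_i(\mathbf y)^2D_i.\tag{8}$$

Suppose from now on that $X$ is $h$-dense with $h\le h_0$, and put $W=1+h^s\|\mathbf 1\|_*$. By Lemma A.2, the function $u_{\mathbf a}=\sum_ia_iU_i$ satisfies $\|u_{\mathbf a}\|_{(s)}\le C|\mathbf a|$, where $|\cdot|$ is the Euclidean norm. By duality,

$$|A(\mathbf b)|\le C\|I\mathbf b\|_{\mathcal H},\qquad |B(\mathbf b,F)|\le Ch^s\|F-I\mathbf b\|_2.\tag{9}$$

In particular, for uniformly bounded $\mathbf b$ and $F$,

$$|A|\le Ch^{-s}W,\qquad |B|\le Ch^sW,\qquad \max_iD_i\le Ch^{2s}.\tag{10}$$

The Cauchy–Schwarz inequality now gives a perturbation rule.

**(P)** If $A,B,D$ change by at most $\varepsilon=O(1)$ times the bounds in (10), then the vector $(2A_iB_i+A_i^2D_i)_i$ changes by at most $C\varepsilon W^2$ in the 1-norm.

Write $\xi_j=y_j-\mu(x_j)$ and $G=\mu_T-\mu$. The next lemma shows that, on average over $i$, only the labels near $x_i$ matter.

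**Lemma A.3.** *Let $h\le\rho\le1$, let $\rho_i\asymp\rho$ uniformly in $i$, and put $\varphi_i=\varphi(|\cdot-x_i|/\rho_i)$. Define $\Delta_i^{\rm loc}$ by (8) with $(\mathbf y,\mu_T)$ replaced by $(\varphi_i\boldsymbol\xi,\varphi_iG)$. Then*
$$\sum_i|\Delta_i-\Delta_i^{\rm loc}|\le C\big(h^{\alpha/2}+h/\rho\big)W^2.$$

*Proof.* Mollifying $\mu$ at scale $\sqrt h$ gives a function $\tilde\mu$ with $\|\mu-\tilde\mu\|_\infty\le Ch^{\alpha/2}$ and $\|\tilde\mu\|_{\mathcal H}\le Ch^{-s/2}$. Apply Lemma A.2(b) to $\tilde\mu-I\tilde\mu$ and to $I(\mu-\tilde\mu)$. This yields

$$h^s\|I\mu\|_{\mathcal H}+\|\mu-I\mu\|_2\le Ch^{\alpha/2}W.\tag{11}$$

By (9) and (P), we may replace $(\mathbf y,\mu_T)$ by $(\boldsymbol\xi,G)$.

Next, let $\chi$ be smooth, put $\varepsilon=[\chi]_\rho h/\rho$, and let $|\mathbf a|=1$. By Lemma A.2(c), $\|u_{\bar\chi\mathbf a}-\bar\chi u_{\mathbf a}\|_{(s)}\le C\varepsilon$. Using this, then Lemma A.1(b), then Lemma A.2(c) again, we obtain

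$$\langle\chi A(\boldsymbol\xi),\mathbf a\rangle=\langle I\boldsymbol\xi,u_{\bar\chi\mathbf a}\rangle_{\mathcal H}=\langle I(\chi\boldsymbol\xi),u_{\mathbf a}\rangle_{\mathcal H}+O(\varepsilon h^{-s}W).$$

In the same way,

$$\langle\chi B(\boldsymbol\xi,G),\mathbf a\rangle=\int(G-I\boldsymbol\xi)\,\overline{u_{\bar\chi\mathbf a}}\,q=\int\big(\chi G-I(\chi\boldsymbol\xi)\big)\,\overline{u_{\mathbf a}}\,q+O(\varepsilon h^sW).$$

Taking suprema over $\mathbf a$ gives

$$|A(\chi\boldsymbol\xi)-\chi A(\boldsymbol\xi)|\le C\varepsilon h^{-s}W,\qquad |B(\chi\boldsymbol\xi,\chi G)-\chi B(\boldsymbol\xi,G)|\le C\varepsilon h^sW.\tag{12}$$

Now take $\chi_\omega(x)=e^{\mathrm i\omega^\top x}$ for $\omega\in\mathbb R^{n_0}$, so that $[\chi_\omega]_\rho\le C(1+\rho|\omega|)^{d+1}$. Fourier inversion gives

$$\varphi_i(x)=\int g_i(\omega)\overline{\chi_\omega(x_i)}\chi_\omega(x)\,d\omega,\qquad \int g_i=1,\qquad |g_i(\omega)|\le\frac{C\rho^{n_0}}{(1+\rho|\omega|)^{n_0+d+2}}.$$

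Therefore

$$A_i(\varphi_i\boldsymbol\xi)-A_i(\boldsymbol\xi)=\int g_i(\omega)\overline{\chi_\omega(x_i)}\,\big[A(\chi_\omega\boldsymbol\xi)-\chi_\omega A(\boldsymbol\xi)\big]_i\,d\omega.$$

The bound on $g_i$ does not depend on $i$. By Minkowski's inequality and (12), the vector of these differences has norm at most $C(h/\rho)h^{-s}W$. The same argument for $B$ gives $C(h/\rho)h^sW$. Apply (P). ∎

### A.3. Proof of Theorem 1

Let $\Delta^{(k)}$ denote $\Delta_1$ for $k$ i.i.d. samples. For $t<1$ we have $\Pr(r_j\le t)\le Ckt^d$. Since $d>3/2$, it follows that $\|r_j^{-1}\|_{L^{3/2}}\le Ck^{1/d}$. By Lemma A.2(a), $|\Delta^{(k)}|\le C\|\mathbf 1\|_*^2$. Hence

$$\|k\Delta^{(k)}\|_{L^{3/2}}\le Ck^3.\tag{13}$$

The central step compares every learning problem with a single reference problem.

**Lemma A.4.** *For each $N$ there is a joint law of $z_1$ and a variable $Y_N$ with the following properties.*

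*(a) For every $k\in[N,2N]$, $Y_N$ can be coupled with the sample so that $\mathbb E|k\Delta^{(k)}-Y_N|\le CN^{-c}$.*

*(b) There are numbers $\gamma_1,\gamma_2,\gamma_3$, depending only on $N,d,\alpha$, such that*
$$\mathbb E[Y_N\mid z_1]=\frac{q(x_1)}{p(x_1)}\big[2\gamma_1G(x_1)\xi_1-\gamma_2\xi_1^2+\gamma_3\sigma^2(x_1)\big].$$

*Proof.* By (13), it suffices to prove the estimates for large $N$. Set

$$h=N^{-1/d}\log N,\qquad R=N^{\alpha/(4d(d+1))},\qquad \tau=N^\theta,\qquad \delta_i=(kp(x_i))^{-1/d},\qquad\delta=\delta_1.$$

The small exponent $\theta=\theta(d,\alpha)>0$ is chosen at the end, so in particular $\tau=o(R)$. The exponents hidden in $\tau^{O(1)}$ depend only on $d$.

Let $\mathcal G$ be the event that $X$ is $h$-dense. A covering argument gives $\Pr(\mathcal G^c)\le CNe^{-c\log^dN}$. As $d\ge2$, this is smaller than every power of $1/N$.

*Step 1: discard distant labels.* Apply Lemma A.3 with $\rho=\tau N^{-1/d}$ and $\rho_i=\tau\delta_i$. The samples are exchangeable and $\mathbb EW^2\le C\log^{d+1}N$. On $\mathcal G^c$ we use (13) and Hölder's inequality. Thus

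$$\mathbb E\big|k\Delta^{(k)}-k\Delta_1^{\rm loc}1_{\mathcal G}\big|\le C\big(\tau^{-1}+h^{\alpha/2}\big)\log^{d+2}N.\tag{14}$$

*Step 2: freeze the distributions at $x_1$.* Use the rescaled normal coordinates $t\mapsto\exp_{x_1}(\delta t)$. Let $\chi=\varphi(|t|/R)$ and $\varphi^\circ=\varphi(|t|/\tau)$. Put

$$\varepsilon=h/(R\delta)+(R\delta)^{\alpha/2}.$$

This is bounded by a negative power of $N$ that does not depend on $\theta$.

Set $\xi^\circ_1=\xi_1$. For $j>1$, use the quantile coupling to draw $\xi_j^\circ$ from the noise law at $x_1$ jointly with $\xi_j$. Given $X$ and $z_1$, these variables are i.i.d. By Assumption 1 and the boundedness of the labels, $\mathbb E[(\xi_j-\xi_j^\circ)^2\mid X]\le C|x_j-x_1|^\alpha$. With $\mathbf b=\varphi^\circ\boldsymbol\xi^\circ$, define

$$A^\circ=\delta^{1/2}\langle I\mathbf b,U_1\rangle_{\mathcal H},\qquad B^\circ=\delta^{-d-1/2}\int U_1\big(G(x_1)\varphi^\circ-I\mathbf b\big),\qquad D^\circ=\delta^{-d-1}\int U_1^2,$$

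$$Y^\circ=\frac{q(x_1)}{p(x_1)}\big(2A^\circ B^\circ+(A^\circ)^2D^\circ\big)1_{\mathcal G}.$$

Let $Z=1+\sum_{j:|x_j-x_1|\le\tau\delta}\delta/r_j$, so that $\delta\|\mathbf b\|_*^2\le CZ$. On $\mathcal G$, Lemma A.2 gives

$$|A^\circ|,\ |B^\circ|\le\tau^{O(1)}\sqrt Z,\qquad D^\circ\le\tau^{O(1)}.\tag{15}$$

On $\mathcal G$, $Z-1$ is at most the sum of $\delta/|x_j-x_l|$ over ordered pairs of distinct inputs within $2\tau\delta$ of $x_1$. If $J$ counts those inputs, Hölder's inequality bounds $(Z-1)^{3/2}$ by $J\sum(\delta/|x_j-x_l|)^{3/2}$. Since $3/2<d$, taking expectations gives

$$\|Z1_{\mathcal G}\|_{L^{3/2}}\le\tau^{O(1)}.\tag{16}$$

Because $k=\delta^{-d}/p(x_1)$, three replacements turn $k\Delta_1^{\rm loc}1_{\mathcal G}$ into $Y^\circ$. On $\mathcal G$, their errors satisfy

$$\|(q-q(x_1))U_1\|_2\le C\varepsilon h^s,\qquad \|\varphi_1G-G(x_1)\varphi^\circ\|_2\le C\varepsilon(\tau\delta)^{d/2},$$

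$$\mathbb E\big[\delta\|\varphi_1\boldsymbol\xi-\mathbf b\|_*^2\mid X\big]\le C\varepsilon^2Z.$$

The first bound uses $\|U_1-\chi U_1\|_2\le C\varepsilon h^s$, from Lemma A.2(c), and the Hölder continuity of $q$. The other two use Hölder continuity and $|\varphi_1-\varphi^\circ|\le C\tau\delta$. With (15), (16) and Cauchy–Schwarz, they give

$$\mathbb E\big|k\Delta_1^{\rm loc}1_{\mathcal G}-Y^\circ\big|\le\tau^{O(1)}\sup\varepsilon,\tag{17}$$

where the supremum is over $x_1$.

*Step 3: change the kernel and the manifold.* The reference problem uses the Laplace kernel on $\mathbb S^d$, with one point at a pole and $N-1$ independent uniform points. Primes denote its objects. Its scale is $\delta'=(N/\operatorname{vol}\mathbb S^d)^{-1/d}\asymp\delta$.

Given $x_1$, the other inputs in $\{|t|\le R\}$ form a binomial process of intensity $1+O((R\delta)^\alpha+1/N)$. Its total variation distance from a unit Poisson process on that ball is at most

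$$C\big(R^d(R\delta)^\alpha+R^{2d}/N\big)\le CN^{-\alpha/(2d)}.$$

The same holds for the reference inputs. We can therefore couple the two configurations so that they coincide in this ball, except with probability $CN^{-\alpha/(2d)}$. The reference inputs remain independent of $z_1$.

Give matched points the same $\xi_j^\circ$, and draw fresh copies for any unmatched reference points. Define $Y_N$ by the formula for $Y^\circ$, using the reference kernel, inputs, volume, scale $\delta'$ and event $\mathcal G'$. Keep the numbers $q(x_1)/p(x_1)$ and $G(x_1)$. The law of $(z_1,Y_N)$ does not depend on $k$.

Suppose that the configurations coincide and that $\mathcal G\cap\mathcal G'$ holds. Identify functions supported in $\{|t|\le R\}$ on the two manifolds. This preserves $\|\cdot\|_{(s)}$ up to constants. Let $\mathbf e$ be any real vector supported on the points with $|t|\le2\tau$. The nearest neighbors of these points lie in the ball, so the two versions of $\|\mathbf e\|_*$ are comparable.

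Put $u=\chi I\mathbf e$, $u'=\chi I'\mathbf e$ and $v=u-u'$. Since $\chi\mathbf e=\mathbf e$, Lemma A.2(c) gives

$$\|u-I\mathbf e\|_{(s)}+\|u'-I'\mathbf e\|_{(s)}\le C\varepsilon\|\mathbf e\|_*.\tag{18}$$

The function $v$ vanishes on both sets of inputs, so $\langle I\mathbf e,v\rangle_{\mathcal H}=\langle I'\mathbf e,v\rangle_{\mathcal H'}=0$.

By Lemma A.1(c) and $2s-d=1$, both $\delta\langle\cdot,\cdot\rangle_{\mathcal H}$ and $\delta'\langle\cdot,\cdot\rangle_{\mathcal H'}$ agree on the ball with the $\dot H^s$ inner product in $t$. The errors are at most $C\varepsilon\delta\|\cdot\|_{(s)}\|\cdot\|_{(s)}$. Combining this with Lemma A.2(b), orthogonality and (18),

$$
\begin{aligned}
c\,\delta\|v\|_{(s)}^2\le\delta\|v\|^2_{\mathcal H}
&=\delta\langle u,v\rangle_{\mathcal H}-\delta'\langle u',v\rangle_{\mathcal H'}+O\big(\varepsilon\delta\|\mathbf e\|_*\|v\|_{(s)}\big)\\
&\le C\varepsilon\delta\|\mathbf e\|_*\|v\|_{(s)}.
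\end{aligned}
$$

Thus $\|u-u'\|_{(s)}\le C\varepsilon\|\mathbf e\|_*$.

Apply this and (18) to $\mathbf e=\mathbf b$ and to the first coordinate vector. For the latter, $\|\mathbf e\|_*\asymp\|\ell_1\|_{\mathcal H}$, so $\delta\|\ell_1\|_{\mathcal H}^2$ and $\delta'\|\ell_1'\|^2_{\mathcal H'}$ have ratio $1+O(\varepsilon)$. The two rescaled volume densities are also $1+O(\varepsilon)$ on the ball. It follows that $A^\circ,B^\circ,D^\circ$ differ from their reference versions by at most $\varepsilon$ times bounds of the form (15). Hence $|Y^\circ-Y_N|\le\tau^{O(1)}\varepsilon Z$.

On the remaining event, use (15), (16) and Hölder's inequality for both problems. Altogether,

$$\mathbb E|Y^\circ-Y_N|\le\tau^{O(1)}\big(\sup\varepsilon+N^{-\alpha/(6d)}\big).\tag{19}$$

Choose $\theta$ so small that (17) and (19) are negative powers of $N$. Together with (14), this proves (a).

For (b), the variable $Y_N$ has the form

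$$\frac{q(x_1)}{p(x_1)}\Big[G(x_1)\sum_j a_j\xi_j^\circ+\sum_{j,l}a_{jl}\xi_j^\circ\xi_l^\circ\Big],$$

where the coefficients depend only on the reference inputs. Given $z_1$ and those inputs, the $\xi_j^\circ$ with $j>1$ are independent, centered and of variance $\sigma^2(x_1)$. Taking the conditional expectation proves (b). ∎

**Identifying the coefficients.** The numbers $\gamma_1,\gamma_2,\gamma_3$ are common to all problems, so we can compute them in convenient ones.

First take labels uniform on $\{-1,0,1\}$, independent of the inputs, and $\mu_T=1$. From the definition of $\nu$, the conditional mean $\mathbb E[\Delta^{(k)}\mid z_1]$ is a quadratic polynomial in $y_1$. Its linear coefficient is $2\,\mathbb E[\int\ell_1q\mid x_1]$, and its leading coefficient is $-\mathbb E[\int\ell_1^2q\mid x_1]$. Comparing with Lemma A.4 at the three label values gives

$$\mathbb E\,\Big|k\,\mathbb E\Big[\int\ell_1^{\,j}q\ \Big|\ x_1\Big]-\gamma_j\frac{q(x_1)}{p(x_1)}\Big|\le CN^{-c}\qquad(j=1,2;\ N\le k\le2N).\tag{20}$$

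This statement no longer involves the labels.

Now specialize to the Laplace kernel on $\mathbb S^d$, with $p=q$ uniform. By exchangeability and Lemma A.2(b), $k\,\mathbb E\int\ell_1q=\mathbb E\int(I\mathbf 1)q=1+O(N^{-c})$. Hence $\gamma_1=1+O(N^{-c})$.

Similarly, $k\,\mathbb E\int\ell_1^2q=V_k$, so $V_k=\gamma_2+O(N^{-c})$ throughout $[N,2N]$. Summing over dyadic scales shows that $V_k$ has a finite limit $c_d$ and that $\gamma_2=c_d+O(N^{-c})$. Lemma A.2(a) gives $V_k\ge ck\,\mathbb Er_1^d\ge c$, so $c_d>0$.

Finally, on the same sphere take random signs as labels and $\mu_T=0$. Then $\mathbb E\Delta^{(k)}=V_{k-1}-V_k$, and Lemma A.4 gives

$$V_N-V_{2N}=\big(\gamma_3-\gamma_2+O(N^{-c})\big)\sum_{k=N+1}^{2N}\frac1k.$$

The left side is $O(N^{-c})$, so $\gamma_3=c_d+O(N^{-c})$. Returning to an arbitrary problem, we have shown

$$\mathbb E\,\big|k\,\mathbb E[\Delta^{(k)}\mid z_1]-\psi(z_1)\big|\le Ck^{-c}.\tag{21}$$

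**A uniform tail bound.** Chain Lemma A.4(a) over dyadic scales. For every $k\ge N$, the laws of $k\Delta^{(k)}$ and $N\Delta^{(N)}$ are then within $CN^{-c}$ in 1-Wasserstein distance. Use $(|x|-t)_+\le t^{-1/2}|x|^{3/2}$ and (13), applied at size $\min(k,N)$. For all $k$ and $N$,

$$\mathbb E\big(|k\Delta^{(k)}|-t\big)_+\le CN^{-c}+Ct^{-1/2}N^{9/2}.$$

Taking $N=\lceil t^{1/18}\rceil$ gives

$$\sup_k\,\mathbb E\big(|k\Delta^{(k)}|-t\big)_+\le Ct^{-c}\qquad(t\ge1).\tag{22}$$

**Averaging over coalitions.** Given $z_1$, the variable $k\bar\Delta_{1,k}$ is a U-statistic of order $k-1$ in the other $m-1$ samples. The variance of such a statistic is at most $(k-1)/(m-1)$ times the variance of one term (Hoeffding, 1948). Clip each term to $[-t,t]$ and bound the remainder by (22). This gives

$$\mathbb E\,\big|k\bar\Delta_{1,k}-k\,\mathbb E[\Delta^{(k)}\mid z_1]\big|\le t\sqrt{k/m}+Ct^{-c}.$$

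Taking $t=(m/k)^{1/4}$ and using (21) proves (4).

Since $m\phi_i=\sum_k\bar\Delta_{i,k}$, inequality (5) follows from

$$\sum_{k\le m}\frac1k=\log m+O(1),\qquad \sum_{k\le m}\frac{k^{-c}+(k/m)^c}{k}=O(1).\qquad∎$$

### A.4. Proof of Theorem 2

(a) We may assume $c\le1$. Average (4) with the probability weights $w_k/(k\lambda_m)$. Under these weights $k$ has mean $1/\lambda_m$. By Jensen's inequality, the mean of $(k/m)^c$ is at most $(m\lambda_m)^{-c}$.

(b) Boundedness follows from (4). As a function of $y_i$, the value $m\phi_i^w$ is a quadratic polynomial with leading coefficient $-Q$, where

$$Q=m\sum_kw_k\operatorname*{avg}_{|S'|=k-1}\int\ell_{i,S'}^2\,q.$$

Here $\ell_{i,S'}$ is the function $\ell_i$ for the dataset $S'\cup\{z_i\}$. By (20), $\mathbb EQ\le Cm\lambda_m\le M$ for a constant $M$. Deleting points can only increase $r_i$. Lemma A.2(a) therefore gives $Q\ge cmr_i^d$, with $r_i$ computed in the full dataset.

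On the interval in the hypothesis, choose a polynomial that is orthogonal to $1$ and $y$ and whose integral against $y^2$ is $-1$. Integrate $m\phi_i^w-F(x_i,y_i)$ against it in $y_i$. By the lower bound on the label density, there is a function $\tilde F$ with

$$\mathbb E|Q-\tilde F(x_i)|\le C\,\mathbb E|m\phi_i^w-F(z_i)|.$$

If the left side is at most $1$, then $\tilde F(x_i)\le2M+2$ with probability at least $1/2$. For large $m$, the probability that $cmr_i^d\ge2M+3$ given $x_i$ is at least some $c'>0$, uniformly in $x_i$. So the left side is always at least $\min(1,c'/2)$. ∎

### A.5. Proof of Theorem 3

We may assume that $m$ is large. Condition on $z_i$. Let $P_\eta\asymp\eta^d$ and $Q_\eta\le C\eta^d$ be the source and target probabilities of the ball of radius $\eta$ around $x_i$. Then $Q_\eta/P_\eta=q(x_i)/p(x_i)+O(\eta^\alpha)$.

The count $|\mathcal N_i|-1$ is binomial with parameters $m-1$ and $P_\eta$. Hence $\mathbb E|\mathcal N_i|^{-2}\le C(m\eta^d)^{-2}$, and Cauchy–Schwarz gives

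$$\mathbb E\Big|\frac{mP_\eta}{|\mathcal N_i|}-1\Big|+\mathbb E|\bar y_i-\mu(x_i)|+\mathbb E|\bar v_i-\sigma^2(x_i)|\le C\big(\eta^\alpha+(m\eta^d)^{-1/2}\big).$$

Now condition on $S$ and divide the sum in Algorithm 1 by $m_TP_\eta$. The result has standard deviation $O((m_T\eta^d)^{-1/2})$. Its mean is $Q_\eta/P_\eta$ times the summand evaluated at $y'=\mu_T(x_i)$, up to $O(\eta^\alpha)$. All summands are bounded. Combining these estimates,

$$\mathbb E\,\Big|\frac{m\widehat\phi_i}{\log m}-\psi(z_i)\Big|\le C\big(\eta^\alpha+(m_*\eta^d)^{-1/2}\big)\le\frac C{\log m}.$$

Sum over $i$ and apply (5). ∎

### A.6. Proof of Proposition 1

First consider $k$ samples from a single source. The noise is conditionally independent and centered, so

$$-\mathbb E\,\nu(S)=\mathbb E\int(I\mu-\mu_T)^2q+k\,\mathbb E\Big[\sigma^2(x_1)\int\ell_1^2q\Big].$$

For the first term, use (11) on $\mathcal G$, and the moment bound behind (13) on $\mathcal G^c$. For the second term, use (20). The sum equals $\int[(\mu-\mu_T)^2+c_d\sigma^2]q+O(k^{-c})$.

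By (22), there is $r\in(1,2]$ with $\|\Delta^{(k)}\|_{L^r}\le C/k$. Since $\nu(S\setminus\{z_i\})$ does not depend on $z_i$, the $i$-th Doob martingale increment of $\nu(S)$ has $L^r$ norm at most $2\|\Delta^{(k)}\|_{L^r}$. For $1\le r\le2$, the $r$-th absolute moment of a sum of martingale increments is at most twice the sum of their $r$-th absolute moments (von Bahr & Esseen, 1965). Thus $\mathbb E|\nu(S)-\mathbb E\nu(S)|\le Ck^{1/r-1}$.

Given its size, $S_{\mathcal C}$ is an i.i.d. sample from a mixture that satisfies Assumption 1. Its size is at least $cm$ except with exponentially small probability, and the errors above are bounded uniformly in $k$. This proves the proposition.

For the remark that follows it, note that $\mathbf y^\top\Theta(X,X)^{-1}\mathbf y=\|I\mathbf y\|_{\mathcal H}^2$. Given $X$, its mean lies between $\sum_j\sigma^2(x_j)\|\ell_j\|_{\mathcal H}^2$ and $C\|\mathbf 1\|_*^2$. By Lemma A.2(a), both have expectation of order $m^{1+1/d}$. ∎

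### A.7. Proof of Proposition 2

Primes now refer to the second kernel on the same inputs. The function $v=I\mathbf b-I'\mathbf b$ vanishes on $X$, so

$$\|v\|_{\mathcal H}^2=\langle I'\mathbf b,v\rangle_{\mathcal H'}-\langle I'\mathbf b,v\rangle_{\mathcal H}.$$

Lemmas A.1(a) and A.2(b) then give $\|I\mathbf b-I'\mathbf b\|_{(s)}\le Ch\|\mathbf b\|_*$. In particular $\|f_S-f'_S\|_2\le ChW$, and hence $|\nu(S)-\nu'(S)|\le ChW^2$.

The same estimates give $\|\ell_i'\|_{\mathcal H'}=(1+O(h))\|\ell_i\|_{\mathcal H}$, and therefore $\|u_{\mathbf a}-u'_{\mathbf a}\|_{(s)}\le Ch|\mathbf a|$. By duality and Lemma A.1(a), the vectors $A,B,D$ for the two kernels differ by $O(h)$ times the bounds in (10). Formula (8) and rule (P) give $\sum_i|\Delta_i-\Delta_i'|\le ChW^2$. Since $W^2\le2(1+h^{d+1}\sum_jr_j^{-1})$, the proposition follows.

For random data, take $h=k^{-1/d}\log k$. Exchangeability and $\mathbb EW^2\le C\log^{d+1}k$ give the stated rate on $\mathcal G$, and (13) controls $\mathcal G^c$. ∎
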